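\documentclass[letterpaper,10pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Infection Caps under Arbitrary Countermeasures for SEIR Models with Unknown Reciprocal Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hard infection caps for multigroup SEIR models with common latency and removal rates and a reciprocal nominal contact matrix.
We show that the prevalence never exceeds $4\sqrt2$ times the peak of the homogeneous model with the same reproduction number, plus a term proportional to the size of the initial infection.
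This holds for any number of groups, any initial state, and all time-varying, group-specific distancing, quarantine and vaccination measures.
The proof yields a convex, robustly invariant terminal set for model predictive control, and a modified bound covers births and waning immunity.
For constant inputs, permanent immunity, connected contacts and vanishing initial infection, we obtain the sharp result: even the population average of the groups' separate peaks is at most the homogeneous peak.
Finally, an example shows that group-specific countermeasures can push the prevalence above the homogeneous peak if the reproduction number is large.
\end{abstract}

\section{Introduction}
Countermeasures against an epidemic are often planned with a model in which everybody mixes with everybody.
The population to which they are applied is structured by age, place and occupation, and this structure is poorly known.
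A hard cap on infections therefore calls for guarantees that do not depend on it.

For homogeneous SIR and SEIR models, the admissible set and the \emph{maximal robust positively invariant set} (MRPI) are described in~\cite{ELS}.
The paper~\cite{source}, which is our starting point, takes a subset of the MRPI as the terminal set of a model predictive control (MPC) scheme.
Apart from disease-free states, this subset requires herd immunity.
Imperfect predictions, births and re-infections are named there as open issues.
MPC has also been applied to age-structured models~\cite{Grundel}, and the paper~\cite{Talaei} treats networks by a spectral constraint that forces infections to decay.
To certify a state from which infections may still grow, one needs a bound on the peak.

The \emph{final size} of a heterogeneous epidemic can be bounded from limited information on the contacts, see~\cite{Andreasen,LSV,BBB}.
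These results use that the final size is monotone in the transmission rates, whereas the \emph{peak} also depends on timing.
A weighted prevalence of the homogeneous model has an explicit peak~\cite{Feng}, and the paper~\cite{DT} shows that heterogeneity lowers the peak of $E+I$ if all groups are exposed to one common pool of infectives.
For general contacts, Lyapunov functions with eigenvector weights, as in~\cite{GLS}, control a weighted prevalence.
Passing to the actual prevalence then costs a factor that is unbounded over contact structures.
The recent paper~\cite{Maier} observes lower peaks in age-structured simulations and leaves the theory for structured populations open.

In this paper, we assume reciprocal nominal contacts and common latency and removal rates.
Our first main result (Theorem~\ref{thm:robust}) bounds the prevalence under \emph{all} countermeasures that reduce transmission or remove people, with a constant that depends neither on the contacts nor on the number of groups.
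To this end, we replace the eigenvector weight by a maximal function and apply the inequality of Stein and Rota~\cite{Stein,Rota}.
Our second main result (Theorem~\ref{thm:sharp}) identifies the exact worst case for constant inputs, permanent immunity and small initial infection in a connected population.
It is homogeneous mixing, for every reproduction number and every latent period, even if each group is counted at the time of its own peak.

Section~\ref{sec:model} introduces the model.
Sections~\ref{sec:robust} and~\ref{sec:sharp} contain the two theorems, whose proofs are independent.
In Section~\ref{sec:example}, we show that the sharp bound does not extend to time-varying countermeasures.

Given population shares $w_1,\dots,w_n>0$ with sum one, we write $\ip{f}{g}=\sum_iw_if_ig_i$ and denote the associated vector and operator norms by $\|\cdot\|$.
Moreover, $\one=(1,\dots,1)^\top$, $\rho$ is the spectral radius, $s_+=\max\{s,0\}$, and vector inequalities are componentwise.

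\section{The multigroup SEIR model}\label{sec:model}
\subsection{System dynamics and constraints}
Let $S_i,E_i,I_i\ge0$ be the susceptible, exposed and infectious fractions of group~$i$, with $S_i+E_i+I_i\le1$, and let $x=(S,E,I)$.
The nominal dynamics are
\begin{equation}\label{eq:nominal}
\dot S_i=-S_i(BI)_i,\qquad \dot E_i=S_i(BI)_i-\eta E_i,\qquad \dot I_i=\eta E_i-\gamma I_i
\end{equation}
with $\eta,\gamma>0$.
The matrix $B\neq0$ is nonnegative and \emph{reciprocal}, i.e., $w_iB_{ij}=w_jB_{ji}$.
Thus, it is self-adjoint, and the basic reproduction number is $\R_0=\rho(B)/\gamma=\|B\|/\gamma$.
We set $K=B/\|B\|$ and $\kappa=\eta/(\eta+\gamma)$.
The infection cap reads $\ip{\one}{I(t)}\le I_{\max}$.

\begin{definition}
Let $\mu\ge0$.
A \emph{controlled trajectory} is a locally absolutely continuous state trajectory such that, for some measurable incidence~$j$ and almost all $t\ge0$,
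\begin{equation}\label{eq:controlled}
\begin{gathered}
0\le j_i\le S_i(BI)_i,\qquad \dot S_i\le-j_i+\mu(1-S_i),\\
\dot E_i\le j_i-\eta E_i,\qquad \dot I_i\le\eta E_i-\gamma I_i .
\end{gathered}
\end{equation}
The MRPI $\M$ consists of the states from which every controlled trajectory respects the cap for all time.
\end{definition}

This covers all contact matrices $0\le B(t)\le B$, reciprocal or not, and all removal rates $\gamma_i(t)\ge\gamma$, and hence the inputs of~\cite{source}.
It also covers vaccination and the isolation of exposed people.
The constant $\mu$ bounds the sum of the birth rate and the rate of waning.

\begin{remark}\label{rem:scaling}
For $\mu=0$, people who are already immune can be discarded.
Suppose $q=S(0)+E(0)+I(0)>0$ and divide the state of group~$i$ by~$q_i$.
This gives a model of the same type with shares $w_iq_i/\ip{\one}{q}$ and the reciprocal matrix $B\operatorname{diag}(q)$.
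Its prevalence is the original one divided by $\ip{\one}{q}$.
Accordingly, we write $\R_e(q)=\rho(B\operatorname{diag}(q))/\gamma$.
\end{remark}

\subsection{The homogeneous benchmark}
Let $n=1$ and $B=\gamma\R$ with $\R>1$.
The \emph{outbreak orbit} is the solution that leaves $(1,0,0)$ at $t=-\infty$.
Its removed fraction $R$ satisfies $S=\exp(-\R R)$ and follows the positive unstable branch of the saddle at the origin of
\begin{equation}\label{eq:orbit}
\tfrac1{\eta\gamma}\ddot R+\bigl(\tfrac1\eta+\tfrac1\gamma\bigr)\dot R+R=1-\exp(-\R R).
\end{equation}
We denote the maximum of $I$ along this orbit by $P(\R)$, and set $P(\R)=0$ for $\R\le1$.
Furthermore, let
\[
\Phi_\R(s)=\int_0^s\Bigl(1-\frac1{\R\sigma}\Bigr)_+\dee\sigma,
\qquad\text{so that}\quad \Phi_\R(1)=1-\frac{1+\log\R}{\R}\quad\text{for }\R\ge1 .
\]
Finally, $p(\tau)$ is the probability of being infectious $\tau$ time units after infection.
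It vanishes for $\tau\le0$ and solves $\dot p=\eta(\exp(-\gamma\tau)-p)$ for $\tau>0$.

\begin{lemma}\label{lem:P}
Along the outbreak orbit, $I$ has exactly one critical point.
The function $P$ is continuous, and $\frac12\kappa\Phi_\R(1)\le P(\R)\le\kappa\Phi_\R(1)$.
\end{lemma}
\begin{proof}
At a critical point we have $\ddot I=\eta\gamma(\R S-1)I$, and the third derivative is negative if this vanishes.
Hence, the first critical point is a nondegenerate maximum.
Since $S$ decreases, a further one would be a strict maximum as well, which is impossible.
The maximum of $E+I=1-\exp(-\R R)-R$ is $\Phi_\R(1)$, and $I=\kappa(E+I)$ whenever $\dot I=0$.
This gives the upper bound.
At the maximiser $\tau_*$ of $p$ we have $p(\tau_*)=\exp(-\gamma\tau_*)$, so that $I(t+\tau_*)\ge p(\tau_*)(E(t)+I(t))$.
The lower bound follows from $p(\tau_*)\ge\int p^2/\int p=\kappa/2$.
Continuity follows from the unstable manifold theorem for $\R>1$ and from the upper bound at $\R=1$.
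\end{proof}

\section{A terminal set for arbitrary countermeasures}\label{sec:robust}
We weight the groups by the maximal function $\one^*=\sup_{m\ge0}K^m\one$, taken componentwise.
The next lemma is an instance of the maximal inequality of~\cite{Stein,Rota}.
We recall Rota's argument to fix the constant.

\begin{lemma}\label{lem:maximal}
We have $\|\one^*\|\le2\sqrt2$.
\end{lemma}
\begin{proof}
The Perron vectors of the irreducible blocks of $K$ give $\psi>0$ with $K\psi\le\psi$.
Enlarging the diagonal of $K$ only increases $\one^*$, so we may assume $K\psi=\psi$.
Then, $Q_{ij}=K_{ij}\psi_j/\psi_i$ is a Markov matrix that is reversible for $\pi_i\propto w_i\psi_i^2$, and $K^m(\psi\varphi)=\psi Q^m\varphi$.
Let $(Y_m)$ be the stationary chain.
By reversibility, $M_m=Q^m\varphi(Y_m)=\Ex[\varphi(Y_0)\mid Y_m,Y_{m+1},\dots]$ is a reversed martingale, and $Q^{2m}\varphi(Y_0)=\Ex[M_m\mid Y_0]$.
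Doob's inequality $\Ex\sup_mM_m^2\le4\Ex M_0^2$ therefore yields $\|\sup_mK^{2m}f\|\le2\|f\|$ for all $f\ge0$.
Apply this to $f=\one$ and $f=K\one$ and add the squares.
\end{proof}

For $\R\ge\R_0$, let $I^\R(\tau;x)$ be the second component of the solution of
\begin{equation}\label{eq:linear}
\dot X=AX,\qquad A=\begin{bmatrix}-\eta&B/\R\\ \eta&-\gamma\end{bmatrix},\qquad X(0)=(E,I).
\end{equation}
We define the convex function
\[
V(x)=\sup_{\tau\ge0}\ip{\one}{I^{\R_0}(\tau;x)}+\kappa\ip{\one^*}{\Phi_{\R_0}(S)} .
\]

\begin{theorem}\label{thm:robust}
Consider any number of groups, any shares and any reciprocal $B$.
\begin{enumerate}
\item If $\mu=0$, then $V$ is nonincreasing along every controlled trajectory, and
\begin{equation}\label{eq:V}
\ip{\one}{I}\le V(x)\le\kappa\|E\|+\|I\|+2\sqrt2\,\kappa\,\|\Phi_{\R_0}(S)\| .
\end{equation}
In particular, $\ip{\one}{I(t)}\le\kappa\|E(0)\|+\|I(0)\|+4\sqrt2\,P(\R_0)$ for all $t\ge0$.
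\item If $\mu\ge0$ and $\R>\max\{\R_0,1\}$, then every controlled trajectory satisfies, for all $t\ge0$,
\[
\ip{\one}{I(t)}\le\kappa\|E(0)\|+\|I(0)\|+2\sqrt2\Bigl(\kappa\Phi_\R(1)+\frac\mu\gamma\,\frac{(\sqrt\R-1)^2}{\R-\R_0}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\R\ge\R_0$ and $\lambda=\R_0/\R$, so that $B/\R=\gamma\lambda K$.
Picard iteration in this entry shows that the blocks of $\exp(A\tau)$ are power series in $\lambda K$ with nonnegative coefficients.
Let $\sum_mU_m(\tau)K^m$ be the block that maps $E$ to $I$, and let $U=\sum_mU_m$.
Replacing $K$ by the number one gives
\[
\ddot U+(\eta+\gamma)\dot U+\eta\gamma(1-\lambda)U=0,\qquad U(0)=0,\quad\dot U(0)=\eta .
\]
For $\lambda=1$ we get $U=\kappa(1-\exp(-(\eta+\gamma)\tau))$, and hence $U\le\kappa$ for all $\lambda\le1$.
Likewise, the coefficients of the block that maps $I$ to $I$ sum to at most one.
Since $\|K\|=1$, we obtain $\|I^\R(\tau;x)\|\le\kappa\|E\|+\|I\|$.
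Together with Lemma~\ref{lem:maximal}, this proves~\eqref{eq:V}.

Along a controlled trajectory, set $\sigma_i=j_i\Phi_\R'(S_i)\ge0$.
By~\eqref{eq:controlled}, we have $j_i\le(BI)_i/\R+\sigma_i$, so that $X=(E,I)$ satisfies $\dot X\le AX+(\sigma,0)$.
We use variation of constants, the positivity of $\exp(A\tau)$, and the estimate $\ip{\one}{K^m\sigma}=\ip{K^m\one}{\sigma}\le\ip{\one^*}{\sigma}$.
For $t_1\le t_2$ and $\tau\ge0$, this gives
\begin{equation}\label{eq:duhamel}
\ip{\one}{I^\R(\tau;x(t_2))}\le\ip{\one}{I^\R(\tau+t_2-t_1;x(t_1))}+\int_{t_1}^{t_2}U(\tau+t_2-t)\ip{\one^*}{\sigma(t)}\dee t .
\end{equation}

1) Take $\R=\R_0$.
Since $U\le\kappa$ and $\sigma_i\le-\frac{\mathrm d}{\mathrm dt}\Phi_\R(S_i)$, the supremum over $\tau$ in~\eqref{eq:duhamel} yields $V(x(t_2))\le V(x(t_1))$.
The last claim follows from Lemma~\ref{lem:P}.

2) Since $(1-s)\Phi'_\R(s)\le(1-\R^{-1/2})^2$, we have $\sigma_i\le-\frac{\mathrm d}{\mathrm dt}\Phi_\R(S_i)+\mu(1-\R^{-1/2})^2$.
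The characteristic roots of the equation for $U$ are real, so each superlevel set of $U$ is an interval.
The integral of $-\frac{\mathrm d}{\mathrm dt}\Phi_\R(S_i)$ over any interval is at most $\Phi_\R(1)$.
Integrating over the levels and using $\int_0^\infty U=1/(\gamma(1-\lambda))$, we find
\[
\int_0^{t_2}U(t_2-t)\sigma_i(t)\dee t\le\kappa\Phi_\R(1)+\frac{\mu(1-\R^{-1/2})^2}{\gamma(1-\lambda)} .
\]
Inserting this into~\eqref{eq:duhamel} with $\tau=t_1=0$ completes the proof.
\end{proof}

For $\mu=0$, the set $\mathbb X_f=\{x\mid V(x)\le I_{\max}\}$ is thus convex, invariant under all countermeasures, and contained in $\M$.
As a terminal constraint, it makes the MPC scheme of~\cite{source} recursively feasible for the multigroup model, because a feasible input may be shifted and extended by the nominal one.
The right-hand side of~\eqref{eq:V} certifies membership in $\mathbb X_f$ without any knowledge of $B$ beyond $\R_0$.
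For $\mu>0$ and $\R_0>1$, the choice $\R=\R_0^2$ turns the last term in the bracket into $(\mu/\gamma)(1-1/\R_0)$.
To first order in $\mu$, this is the endemic prevalence of the homogeneous model with waning rate~$\mu$.

\begin{remark}
Reciprocity cannot be dropped.
Take two equal groups with $B_{11}=\gamma\R_0>\gamma$, $B_{12}=B_{22}=0$ and $B_{21}$ large, and shield group~2 until the outbreak in group~1 peaks.
As $B_{21}\to\infty$, the peak of $I_2$ tends to $\max p$, however close $\R_0$ is to one.
\end{remark}

\begin{remark}
For $\mu=0$, the exponential stages are not essential.
Suppose $j_i\le\R_0S_i(K(g*j+f))_i$ with a generation time density $g$ and a source $f\ge0$.
Let $a*j$ be any load with kernel $a\ge0$, e.g., hospital occupancy.
Iterating $j\le K(g*j+f)+\sigma$ bounds $\ip{\one}{a*j}$ in the same way by $(2\sqrt2\,\Phi_{\R_0}(1)+\int\|f\|)\sup_\tau\sum_{m\ge0}(a*g^{*m})(\tau)$.
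\end{remark}

\section{The sharp bound for constant inputs}\label{sec:sharp}
We now turn to~\eqref{eq:nominal}.
Each group is described by support functions of its phase curves, taken in the directions normal to the outbreak orbit.
Support functions ignore time shifts and are sublinear, so they pass through~$B$.
A storage function then converts the bound on $\|B\|$ into a bound on the peaks.

\subsection{Properties of the outbreak orbit}
Fix $\R>1$, choose the time unit such that $\max\{\eta,\gamma\}=1$, and let $b=1/\min\{\eta,\gamma\}\ge1$.
In this section, variables without a group index refer to the outbreak orbit, and primes denote derivatives along it.
Put $Z=1-S$, $H=\R R$ and $C=R+R'$, so that~\eqref{eq:orbit} reads $C+bC'=Z$.
Note that $C'=\gamma(\eta E+(1-\gamma)I)>0$.
Near $t=-\infty$, these are analytic functions of $\exp(rt)$, where $r>0$ solves $(1+r)(1+br)=\R$.
We define
\[
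c=R''/R',\qquad\tilde c=C''/C',\qquad d=c-\tilde c,\qquad e=H'-d,\qquad k=H'/C' .
\]
Let $T$ be the peak time, so that $c>0$ on $(-\infty,T)$ and $c(T)=0$.
From $C'=(1+c)R'$ and $SH'=Z'=(1+b\tilde c)C'$ we obtain
\begin{equation}\label{eq:id}
\begin{gathered}
k(1+c)=\R,\qquad kS=1+b\tilde c>0,\qquad k(1-C)=1+b(c+e),\\
k'=kd,\qquad c'=-(1+c)d,\qquad\tilde c'=-(1/b+\tilde c)e .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:orbit}
On $(-\infty,T]$ we have $0<d<e$.
Moreover, $\omega=d'/d-c$ satisfies $d-e\le\omega\le d/2$, and $d/2-(e-d)\le1/16$.
\end{lemma}
\begin{proof}
The ratio $\delta=d/H'$ solves $\delta'=(1/b+\tilde c)(1-\delta)-(1+2c)\delta$.
By analyticity, it tends to $(1/b+r)/(1/b+1+3r)\in(0,\frac12)$ as $t\to-\infty$.
Since $\delta'>0$ at $\delta=0$ and $\delta'<0$ at $\delta=\frac12$, we get $0<d<e$.
Let $\vartheta=d/e$ and $\xi=(1/b+\tilde c)/\vartheta$.
Then, $\omega=\delta'/\delta$ and
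\begin{equation}\label{eq:omega}
\begin{gathered}
\xi=1+2c+\omega,\qquad e'/e=c-\vartheta\omega,\qquad\vartheta'=\vartheta(1+\vartheta)\omega,\\
\omega'=2(1+c)d-\xi\bigl(e+(1+\vartheta)\omega\bigr).
\end{gathered}
\end{equation}
As $t\to-\infty$, we have $\omega'=r\omega+O(d^2)$ and $\vartheta\to\vartheta_0\in(0,1)$.
Hence, $\omega/d$ tends to the zero of
$s\mapsto2(1+r)-(1+2r)(1/\vartheta_0+(1+\vartheta_0)s)-rs$.
This affine function is positive at $1-1/\vartheta_0$ and negative at $\frac12$, so the bounds on $\omega$ hold strictly at first.
They are never reached.
Indeed, $\omega=d-e$ implies $\omega'=d(2+2c-1/b-\tilde c)>0$ and $(e-d)'=(e-d)(c+2d)>0$.
Similarly, $\omega=d/2$ implies $\omega'<0<d'$, because $e+(1+\vartheta)d/2\ge2d$.
Finally, $1+c-d\ge\vartheta\xi\ge\vartheta(1+2c+d)-d$ gives $e-d\ge d\min\{1,d\}$ and thus the last claim.
\end{proof}

The storage function is weighted with
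\[
J(t)=\int_t^T\exp\bigl((1+1/b)s\bigr)S(s)H'(s)^2\dee s,\qquad\nu=-J'/J>0 .
\]

\begin{lemma}\label{lem:weight}
On $(-\infty,T)$ we have $\nu\ge\zeta:=\vartheta\omega-2\tilde c$.
\end{lemma}
\begin{proof}
By~\eqref{eq:omega} and Lemma~\ref{lem:orbit}, we have $\zeta=1/b-\tilde c-(1+2c)\vartheta$ and
\[
\zeta'=\xi d+2(1+c)\vartheta d-(1+2c)\vartheta(1+\vartheta)\omega\ge(\xi+\vartheta)d>0 .
\]
Hence, it suffices to consider an interval $[t,T)$ on which $\zeta>0$.
With $q=\max\{1,(1+c)/(3c)\}$, we show that
\begin{equation}\label{eq:barrier}
\zeta'/\zeta+q'/q-(q-1)\zeta\;\ge\;Q:=\zeta+J''/J'=1+1/b+\vartheta\omega+d-e .
\end{equation}
This means $(-J'/(q\zeta))'\le J'$, and integration over $[t,T)$ gives $\nu\ge q\zeta\ge\zeta$.

Let $c>\frac12$, so that $q=1$.
From $\omega\ge d-e$, $\omega\le d/2$ and $d<1+c$ we get $\xi+\vartheta-Q\ge2c-1+\vartheta(1-d/2)\ge0$.
This proves~\eqref{eq:barrier} if $\zeta\le d$.
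If $\zeta>d$, the two formulas for $\zeta$ give first $\vartheta<\frac14$ and then $d>\frac89$, so that $Q\le2+d/8-3d<0$.

Let $c<\frac12$ and $s=\zeta/d$.
Then, $q'/q=d/c$ and $s\le\frac52-2c/d$.
With $Q_0=\min\{2,\xi+\vartheta\}$, the left-hand side of~\eqref{eq:barrier} is therefore at least
\[
\frac{Q_0}s+\frac dc\Bigl(1-\frac s3\Bigr)+\frac{2\zeta}3
\ge\frac{Q_0}s+\frac23+\frac1{3(5/2-s)}+\frac{2\zeta}3
\ge Q_0+\frac16+\frac{2\zeta}3 .
\]
The last step is clear for $s\le1$.
For $s>1$, it follows from $Q_0\le2$ and $\frac2s+\frac1{3(5/2-s)}\ge\frac25(\sqrt2+1/\sqrt3)^2>\frac32$.
On the other hand, Lemma~\ref{lem:orbit} gives $Q\le2+\frac1{16}$ and, for either sign of $\omega$,
\[
Q-\xi-\vartheta=\tfrac12\zeta+(\tfrac32\vartheta-1)\omega+d-e-2c(1-\vartheta)\le\tfrac12\zeta+\tfrac1{16} .
\]
Thus, $Q\le Q_0+\frac12\zeta+\frac1{16}$, which proves~\eqref{eq:barrier}.
\end{proof}

\subsection{A dissipation inequality}
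The intercepts of the tangents to the phase curves of $R$, $C$ and $H$ are
\[
N=R'-cR=C'-cC,\qquad L=C'-\tilde cC=Z'-\tilde cZ,\qquad G=\R N=H'-cH .
\]
They are positive, because $c$ and $\tilde c$ decrease.
We set $\Gamma=L/S$ and record that
\begin{equation}\label{eq:id2}
\begin{gathered}
N'=d(C-N),\qquad L'=e(Z/b-L),\qquad L=N+dC=Se+d-cZ,\\
kC=H+kN,\qquad kZ=kC+bH',\qquad L-SG=dZ-c(Z-SH).
\end{gathered}
\end{equation}
Moreover, $H\ge Z$ implies $Z-SH\le Z^2$.
For $y\ge0$ and $v\ge-\Gamma$, let $\theta(t,y)=y\min\{1,k(yN+cZ)/d\}$ and
\[
\Omega(t,v)=\frac b{H'}\int_0^v\Bigl(1+\frac s\Gamma\Bigr)\Bigl(1+\frac se\Bigr)_+\dee s,
\qquad\Theta(t,y)=\frac N{C'}\int_1^y\theta(t,s)\dee s .
\]
Below, $y$ and $m$ will be the intercepts of one group relative to $N$ and $L$.

\begin{lemma}\label{lem:storage}
Let $y,m\ge0$ be absolutely continuous on a subinterval of $(-\infty,T)$, and let $v=\Gamma(m-1)$.
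Suppose that for almost every $t$ there are numbers $a,z\le1$ and $u\ge-G$ with
\begin{subequations}\label{eq:node}
\begin{gather}
Ny'=(a-yC)d,\qquad bLm'=e(z-mZ),\qquad ad\le mL-yN,\label{eq:node1}\\
(e+u)(1-z)\ge S(e+v),\qquad(H'+u)(1-a)\ge yN+cZ.\label{eq:node2}
\end{gather}
\end{subequations}
Then, almost everywhere,
\[
(\Omega+\Theta)'\le\frac{(G+u)^2-G^2y^2}{2GH'}+\nu\Bigl(\Omega-\frac{bv}{H'}\Bigr).
\]
\end{lemma}
\begin{proof}
We have $v'=vd+e(z-Z)/(bS)$.
Let $\mathcal D=\partial_t+vd\,\partial_v$ and
\[
\mathcal Q(v)=H'\mathcal D\Omega-\nu(H'\Omega-bv),\qquad
\mathcal P(y)=H'\Bigl(\partial_t-\frac{yCd}N\partial_y\Bigr)\Theta+\frac G2(y^2-1).
\]
Note that $u+u^2/(2G)\ge gu-\frac G2(g-1)^2$ for every $g$.
By the chain rule, it therefore suffices to find a number $g$ such that
\begin{equation}\label{eq:goal}
\mathcal Q(v)+m(e+v)_+\frac{z-Z}S+\underbrace{\mathcal P(y)+k\theta ad-gu+\tfrac G2(g-1)^2}_{=:\Delta}\le0 .
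\end{equation}
Set $D=d-ckZ$, $y_1=D/(kN)$ and $m_0=1-e/\Gamma=(d-cZ)/L$.
Then, $\theta=y$ for $y\ge y_1$.
Furthermore, $y_1\le m_0<1$, since $k(m_0N+cZ)=kd(1-m_0C)\ge d$ by~\eqref{eq:id}.

\emph{Step 1: the variable $v$.}
We claim that, with $m=1+v/\Gamma$,
\begin{equation}\label{eq:F}
F(v):=\mathcal Q(v)-mv+\tfrac{kL}2(m^2-1)+\tfrac G2(m-1)^2\le0\qquad\text{for }v\ge\max\{-e,-\Gamma\}.
\end{equation}
On this range, $\partial_v(H'\mathcal D\Omega)=b(\mathcal D-\tilde c)[m(1+v/e)]$.
Moreover, $\mathcal D(v/e)=(\vartheta\omega-\tilde c)v/e$ and $\mathcal Dm=-eZv/(bL\Gamma)$.
With~\eqref{eq:id} and~\eqref{eq:id2}, this gives
\[
\partial_vF=v\Bigl[\frac{bm}e(\zeta-\nu)-\frac{b\nu}\Gamma-\frac{(H'+v)Z-c(Z-SH)}{\Gamma L}\Bigr].
\]
Since $v\ge-(Ze+S\Gamma)=cZ-H'$, the last numerator is nonnegative.
By Lemma~\ref{lem:weight}, the bracket is nonpositive, and~\eqref{eq:F} follows from $F(0)=0$.

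\emph{Step 2: the variable $y$.}
For $y\ge y_1$, the identity $(N/C')'=(Cd-cN)/C'$ gives, for every number~$\ell$,
\begin{equation}\label{eq:large}
\mathcal P(y)+k\theta(\ell-yN)=k\bigl(y\ell-\tfrac L2(y^2+1)\bigr).
\end{equation}
For $0\le y<y_1$, we have $\theta=y\chi$ with $\chi=k(yN+cZ)/d\le1$, and
$\partial_t\chi=-\chi(c+\omega)+kyC-kZ+ckZ'/d$.
Consequently,
\[
\partial_y\mathcal P=Gy-kyN\bigl[\chi(2c+\omega+Cd/N)+kZ-ckZ'/d\bigr].
\]
On $[0,y_1]$, define $\mathcal S(y)=\mathcal P(y)+(k-2)\theta d+yH'+\frac G2(y-1)^2$.
Using $2(k-1)-kZ=kC+b(2c+e-d)$, we obtain
\begin{align*}
\partial_y\mathcal S={}&c\bigl(H-Z+(k-1)^2Z\bigr)\\
&+kyN\bigl[2c+kC+b(2c+e-d)+ckZ'/d-\chi(2c+\omega+Cd/N)\bigr].
\end{align*}
We show that $\partial_y\mathcal S\ge0$.
Here, $D>kyN\ge0$, $C\ge N$ and $kN=H'-ckC\ge e+D$.
Hence, $kC-Cd/N\ge kN-d$, and the bracket is at least
\[
D+2c+2(e-d)-d/2\;\ge\;-1/16 .
\]
If $D\ge d/2$, the left-hand side is nonnegative.
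Otherwise, $ckZ>d/2>D$.
For $k\le2$, this gives $2c>d/2$, so that it is again nonnegative.
For $k>2$, it gives $c(k-1)^2Z\ge ckZ/2\ge kyN/2$, which outweighs the second line of $\partial_y\mathcal S$.

Next, let $\hat m\ge m_0$ and $\ell=\hat mL$.
For $y<y_1$ we have $k(\ell-yN)\ge(k-1)d$.
Thus, the $y$-derivative of the left-hand side of~\eqref{eq:large} is at least
\[
\partial_y\mathcal P+(k-1)d\,\partial_y\theta-kyN=\partial_y\mathcal S+c(kZ-H-kyN)\ge0,
\]
where we used $kZ-H\ge kN$.
Together with~\eqref{eq:large}, this yields
\begin{equation}\label{eq:Pbound}
\mathcal P(y)+k\theta(\hat mL-yN)\le\tfrac{kL}2(\hat m^2-1)\qquad\text{for all }y\ge0,\ \hat m\ge m_0 .
\end{equation}

\emph{Step 3: the case $v>-e$.}
By~\eqref{eq:node2}, we have $e+u>0$ and
$\frac{z-Z}S\le\frac{u-v}{e+u}\le\frac{u-v}{e+v}$.
Choose $g=m$.
By~\eqref{eq:node1} and~\eqref{eq:Pbound}, the left-hand side of~\eqref{eq:goal} is at most $F(v)\le0$.

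\emph{Step 4: the case $v\le-e$.}
Now $0\le m\le m_0$, and $\mathcal Q(v)\le\mathcal Q(-e)$ because $\partial_v\mathcal Q=b\nu$ below $-e$.
In view of $F(-e)\le0$, it remains to show
\[
\Delta\le\Delta_0:=m_0e+\tfrac{kL}2(m_0^2-1)+\tfrac G2(m_0-1)^2 .
\]
If $u\ge-e$, this follows from~\eqref{eq:Pbound} with $g=\hat m=m_0$.
Let $u<-e$.
Then, $G>e$, i.e., $d>cH$.
Choose $g=\min\{y,m_0\}$ and extend $\mathcal S$ continuously to $y\ge y_1$ by
\[
\mathcal S(y)=kL\bigl(ym_0-\tfrac12(y^2+1)\bigr)+ge+\tfrac G2(g-1)^2 .
\]
We claim that $\Delta\le\mathcal S(y)$.
For $y<y_1$, this follows from $H'+u\ge(yN+cZ)(2k-k^2(1-a))$, which is a consequence of~\eqref{eq:node2}.
For $y\ge y_1$, put $\ell=yN+ad\le m_0L$.
Then, $(1-a)d=yN+cZ+m_0L-\ell\ge d/k$, and~\eqref{eq:node2} gives $e+u\ge-k(m_0L-\ell)$.
The claim follows from~\eqref{eq:large} and $0\le g\le y$.

Finally, $\mathcal S$ increases up to $y_1$ by Step~2 and decreases beyond $m_0$.
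In between, its derivative is the affine function $kL(m_0-y)+e+G(y-1)$.
At $y=0$, this function equals $(k-1)d-c(kZ-H)\ge ck(H-Z)\ge0$.
At $y=m_0$, it equals $e(L-SG)/L\ge eZ(d-cZ)/L\ge0$.
Hence, $\mathcal S(y)\le\mathcal S(m_0)=\Delta_0$.
\end{proof}

\subsection{Comparison of the peaks}
We first treat initial states whose infections grow more slowly than the outbreak orbit.

\begin{lemma}\label{lem:seed}
Let $0<r_0<r$.
There is $\varepsilon>0$, depending only on $\eta,\gamma,\R$ and $r_0$, with the following property.
If $\|B\|\le\gamma\R$ and a solution of~\eqref{eq:nominal} satisfies $E_i+I_i\le\varepsilon$, $\dot E_i\le r_0E_i$ and $\dot I_i\le r_0I_i$ at time zero for all~$i$, then $\sum_iw_i\sup I_i\le P(\R)$.
\end{lemma}
\begin{proof}
We denote the time of the multigroup system by $\tau$.
Let $Z_i=S_i(0)-S_i$, and define $C_i$ and $R_i$ by $b\dot C_i+C_i=Z_i$ and $\dot R_i+R_i=C_i$ with zero initial values.
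Then, $I_i=\dot R_i/\gamma+I_i^0$, where $I_i^0\in[0,\varepsilon]$ is due to those infected at time zero.
For $t\le T$, set
\[
N_i(t)=\max_{\tau\in[0,\infty]}\bigl(\dot R_i-c(t)R_i\bigr),\qquad
L_i(t)=\max_{\tau\in[0,\infty]}\bigl(\dot C_i-\tilde c(t)C_i\bigr),
\]
and $G_i=\sum_jB_{ij}(N_j/\gamma+\varepsilon)$.
We verify~\eqref{eq:node} for $y_i=N_i/N$, $m_i=L_i/L$ and $u_i=G_i-G$.

The exposure $h_i=\int_0^\tau(BI)_i$ satisfies $\dot h_i\le G_i+ch_i$, since $c\ge0$.
The function $f(s)=-s\log s$ is concave, and $1-Z_i=S_i(0)\exp(-h_i)+1-S_i(0)$.
Therefore,
\[
S_ih_i=S_i(0)f(\exp(-h_i))\le f(1-Z_i)\le(H-1)(1-Z_i)+S,
\]
where the last expression is the tangent of $f$ at $S$.
With $\dot Z_i=S_i\dot h_i$ and $S_i\le1-Z_i$, we obtain
\begin{equation}\label{eq:line}
\dot Z_i-cZ_i\le(H'+u_i)(1-Z_i)-cZ\qquad\text{for all }\tau .
\end{equation}
This is a linear inequality with coefficients independent of $\tau$, and $C_i$ is an exponential average of $Z_i$.
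Since $H'+u_i\ge cZ$, inequality~\eqref{eq:line} also holds with $C_i$ in place of $Z_i$.

At a maximiser in the definition of $N_i$ or $L_i$, the $\tau$-derivative vanishes; at $\tau=0$, this is due to the zero initial values.
Thus, $\dot C_i-cC_i=N_i$ at a maximiser for $N_i$, and we let $a$ be the value of $C_i$ there.
Likewise, $\dot Z_i-\tilde cZ_i=L_i$ at a maximiser for $L_i$, and we let $z$ be the value of $Z_i$ there.
The two versions of~\eqref{eq:line} now give~\eqref{eq:node2}, and the definition of $L_i$ gives $L_i\ge N_i+ad$.
Moreover, $N_i$ and $L_i$ are locally Lipschitz.
By the envelope theorem, $N_i'=(a-N_i)d$ and $L_i'=e(z/b-L_i)$ almost everywhere.
This proves~\eqref{eq:node1}.

With $v_i=\Gamma(m_i-1)$, consider
\[
W_i=J\bigl(\Omega(t,v_i)+\Theta(t,y_i)\bigr)+b\exp\bigl((1+1/b)t\bigr)H'N(y_i-1).
\]
By~\eqref{eq:node1}, we have $Ny_i'\le Sv_i-L(y_i-1)$.
Hence, the derivative of the second summand is at most $-J'\bigl(bv_i/H'+N(y_i-1)/C'\bigr)$.
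Since $\Theta\ge N(y_i-1)/C'$ by convexity, Lemma~\ref{lem:storage} yields
\begin{equation}\label{eq:W}
\sum_iw_iW_i'\le\frac J{2GH'}\sum_iw_i\bigl(G_i^2-\R^2N_i^2\bigr)\le\frac{J\R^2(2\varepsilon+\varepsilon^2)}{2GH'} .
\end{equation}
Here, we used $\|B\|\le\gamma\R$ and $N_i\le\gamma\le1$.

Fix $t_0<T$ with $\tilde c(t_0)\ge r_0$.
The vector $X=(E_i,I_i)_i$ solves $\dot X=A(\tau)X$, where $A(\tau)$ is a Metzler matrix with nonincreasing entries.
Thus, $Y=r_0X-\dot X$ satisfies $\dot Y\ge A(\tau)Y$ and remains nonnegative.
Let $\hat R_i=\gamma\int_0^\tau I_i$ and $\hat C_i=\hat R_i+\gamma I_i$.
Their derivatives are nonnegative combinations of $E_i$ and $I_i$.
Consequently, $\dot{\hat R}_i-c(t_0)\hat R_i$ and $\dot{\hat C}_i-\tilde c(t_0)\hat C_i$ are nonincreasing, with initial values of order $\varepsilon$.
Since $\hat R_i-R_i$, $\hat C_i-C_i$ and their derivatives are $O(\varepsilon)$, so are $y_i(t_0)$ and $m_i(t_0)$.
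For small $\varepsilon$, we therefore have $\Omega,\Theta\le0$ at $t_0$ and $W_i(t_0)\le-\alpha$ with a fixed $\alpha>0$.
Integrating~\eqref{eq:W} over $[t_0,T]$ gives $\sum_iw_iW_i(T)\le-\alpha/2$ for small $\varepsilon$.
As $J(T)=0$, this means $\sum_iw_iN_i(T)\le(1-\alpha')N(T)$ with a fixed $\alpha'>0$.
The assertion follows from $N(T)=\gamma P(\R)$ and $\sup I_i\le N_i(T)/\gamma+\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $B$ be reciprocal and irreducible, and let $S^\circ\in(0,1]^n$.
Then, for all $\eta,\gamma>0$, the solutions of~\eqref{eq:nominal} satisfy
\[
\limsup_{x(0)\to(S^\circ,0,0)}\ \sum_iw_i\sup_{\tau\ge0}I_i(\tau)\;\le\;\ip{\one}{S^\circ}\,P\bigl(\R_e(S^\circ)\bigr).
\]
Equality holds for $n=1$.
\end{theorem}
\begin{proof}
Fix $\R>\max\{\R_e(S^\circ),1\}$.
The linearisation $A$ of the $(E,I)$-equations at $(S^\circ,0,0)$ is an irreducible Metzler matrix.
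Its Perron root $r^\circ$ solves $(1+r^\circ)(1+br^\circ)=\R_e(S^\circ)$, so we may choose $r_0$ with $\max\{r^\circ,0\}<r_0<r$.
By the Perron--Frobenius theorem, $(r_0-A)\exp(A\tau_0)$ has positive entries for some $\tau_0>0$.
The same then holds for $r_0-A(\tau_0)$ times the transition matrix of $\dot X=A(\tau)X$ over $[0,\tau_0]$, provided that $x(0)$ is close to $(S^\circ,0,0)$.
Hence, $\dot X\le r_0X$ at time $\tau_0$, while $X$ tends to zero uniformly on $[0,\tau_0]$ as $x(0)\to(S^\circ,0,0)$.
We rescale at time $\tau_0$ as in Remark~\ref{rem:scaling} and apply Lemma~\ref{lem:seed}.
This bounds the upper limit by $\ip{\one}{S^\circ}P(\R)$.
Now let $\R$ decrease to $\max\{\R_e(S^\circ),1\}$ and use Lemma~\ref{lem:P}.
For $n=1$ and $\R_e(S^\circ)>1$, initial states on the rescaled outbreak orbit attain the bound.
\end{proof}

\begin{remark}
Take the values $\eta=1/4.6$, $\gamma=1/6.5$ and $I_{\max}=0.05$ of~\cite{source}, and let $\mu=0$.
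Then, both $2\sqrt2\,\kappa\Phi_{1.3}(1)$ and $\kappa\Phi_{1.6}(1)$ are less than $0.048$.
Consider any reciprocal, irreducible $B$ and any $S^\circ>0$.
By Theorem~\ref{thm:robust} and Remark~\ref{rem:scaling}, a neighbourhood of $(S^\circ,0,0)$ lies in $\M$ if $\R_e(S^\circ)\le1.3$.
By Theorem~\ref{thm:sharp}, all restrictions can be lifted permanently in some neighbourhood if $\R_e(S^\circ)\le1.6$.
Herd immunity would require $\R_e(S^\circ)\le1$.
\end{remark}

\section{Countermeasures can exceed the homogeneous peak}\label{sec:example}
One might expect the bound of Theorem~\ref{thm:sharp} to persist when transmission is reduced.
It does not, because shielding can concentrate the infections in time.

\begin{proposition}\label{prop:example}
Let $\eta,\gamma>0$ and $\mu=0$.
There are three shares and a reciprocal, irreducible $K$ with $\|K\|=1$ such that the following holds for $B=\gamma\R K$ and all sufficiently large $\R$.
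Some controlled trajectory, defined on $\mathbb R$, tends to $(\one,0,0)$ as $t\to-\infty$ and satisfies $\sup_t\ip{\one}{I(t)}>P(\R)$.
\end{proposition}
\begin{proof}
Let $\Lambda=\sqrt{\eta\gamma\R}$ and measure time by $s=\Lambda t$.
Let $Y\in(-\infty,\infty]$ be the infection time of a randomly chosen person in this unit.
The prevalence at $t=\tau_*+s_0/\Lambda$ equals
\[
p(\tau_*)-\Lambda^{-2}\,\Ex D_\Lambda(s_0-Y),\qquad D_\Lambda(s)=\Lambda^2\bigl(p(\tau_*)-p(\tau_*+s/\Lambda)\bigr).
\]
The maximum of $p$ is unique and nondegenerate.
Thus, $D_\Lambda(s)$ is comparable to $\min\{s^2,\Lambda^2\}$ and tends to $\alpha s^2$ locally uniformly, where $\alpha>0$.

For the outbreak orbit with a suitable time origin,~\eqref{eq:orbit} shows that $H=\R R$ converges, as $\R\to\infty$, to the unstable branch of $H_{ss}=1-\exp(-H)$.
The limit law of $Y$ satisfies $H_s=\Ex(s-Y)_+$ and $2H=\Ex(s-Y)_+^2$.
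Letting $s\to\infty$ in $H_s^2=2(H-1+\exp(-H))$ gives $\operatorname{Var}Y=2$.
By Fatou's lemma,
\begin{equation}\label{eq:hom}
\liminf_{\R\to\infty}\Lambda^2\bigl(p(\tau_*)-P(\R)\bigr)\ge2\alpha .
\end{equation}

For small $\varepsilon>0$, take $w\propto(1,\varepsilon^6,\varepsilon^{10})$, $a=\sqrt{1-2\varepsilon^4}$ and
\[
K_{ij}=\hat K_{ij}\sqrt{w_j/w_i},\qquad
\hat K=\begin{bmatrix}0&a&0\\a&0&\varepsilon^2\\0&\varepsilon^2&1/2\end{bmatrix}.
\]
The positive vector $(a,1,2\varepsilon^2)^\top$ is fixed by $\hat K$, so $\|K\|=1$.
We admit transmission through $K_{33}$ at all times, through $K_{23}=\varepsilon^4$ for $s\ge-\varepsilon^{-3}$, and through $K_{12}=a\varepsilon^3$ for $s\ge0$.
All other transmission is suppressed.
Group~3 follows an outbreak orbit, shifted such that its limiting infection time $Y_3$ has mean $-2\varepsilon^{-3}$.

An active entry $K_{ij}$ produces the hazard $K_{ij}\frac\Lambda\eta\Ex p((s-Y_j)/\Lambda)$, which tends to $K_{ij}\Ex(s-Y_j)_+$.
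For fixed $\varepsilon$, the left tail of $Y_3$ is uniformly exponential, and each hazard is bounded away from zero between a fixed time and $s=\Lambda$.
Hence, $\Ex D_\Lambda(s_0-Y)$ converges to $\alpha\Ex(s_0-Y)^2$, evaluated for the limit law.

In the limit, the hazard of group~2 is at least $\varepsilon$ for $s\ge-\varepsilon^{-3}$.
Therefore, $h:=-\varepsilon^3\Ex Y_2=1+O(\varepsilon^2)$ and $\operatorname{Var}Y_2=O(\varepsilon^{-2})$.
Up to an exponentially small term, the hazard of group~1 is $a(h+\varepsilon^3s)$ for $s\ge0$.
This gives $s_0:=\Ex Y_1=1+O(\varepsilon^2)$ and $\operatorname{Var}Y_1=h^{-2}-4\varepsilon^3+O(\varepsilon^4)$.
Group~3 contributes only $O(\varepsilon^4)$ to the second moment, so that
\[
\Ex(s_0-Y)^2=h^{-2}-4\varepsilon^3+(h+\varepsilon^3s_0)^2+O(\varepsilon^4)=2-2\varepsilon^3+O(\varepsilon^4).
\]
We fix $\varepsilon$ such that this is less than two and compare with~\eqref{eq:hom}.
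\end{proof}

\section{Conclusions}
For reciprocal contacts and common rates, the reproduction number controls the infection peak irrespective of the contact structure.
Under arbitrary countermeasures, this holds up to a universal factor and a term for the initial infection.
It leads to a convex terminal set for MPC and to explicit subsets of the MRPI, the latter also with births and waning immunity.
For constant inputs, permanent immunity and small initial infection, homogeneous mixing is exactly the worst case among connected populations.
We do not know the best factor under countermeasures.
By Proposition~\ref{prop:example} and Theorem~\ref{thm:robust}, it is larger than one and at most $4\sqrt2$.

\begin{thebibliography}{99}
\bibitem{Andreasen} V.~Andreasen. The final size of an epidemic and its relation to the basic reproduction number. \emph{Bull. Math. Biol.}, 73, 2011.
\bibitem{BBB} A.~Bizzotto, F.~Ball, and T.~Britton. Bounds on $R_0$ and final epidemic size when the next-generation matrix $M$ is only partially known. arXiv:2602.23885.
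\bibitem{DT} J.~Dolbeault and G.~Turinici. Heterogeneous social interactions and the COVID-19 lockdown outcome in a multi-group SEIR model. arXiv:2005.00049.
\bibitem{ELS} W.~Esterhuizen, J.~L\'evine, and S.~Streif. Epidemic management with admissible and robust invariant sets. \emph{PLoS ONE}, 16, 2021.
\bibitem{Feng} Z.~Feng. Final and peak epidemic sizes for SEIR models with quarantine and isolation. \emph{Math. Biosci. Eng.}, 4, 2007.
\bibitem{Grundel} S.~Grundel, S.~Heyder, T.~Hotz, T.~K.~S. Ritschel, P.~Sauerteig, and K.~Worthmann. How much testing and social distancing is required to control COVID-19? Some insight based on an age-differentiated compartmental model. \emph{SIAM J. Control Optim.}, 60, 2022.
\bibitem{GLS} H.~Guo, M.~Y. Li, and Z.~Shuai. Global stability of the endemic equilibrium of multigroup SIR epidemic models. \emph{Can. Appl. Math. Q.}, 14, 2006.
\bibitem{LSV} R.~Lemonnier, K.~Scaman, and N.~Vayatis. Spectral bounds in random graphs applied to spreading phenomena and percolation. arXiv:1603.07970.
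\bibitem{Maier} B.~F. Maier. Peak heights of arbitrary infection compartments in SIR-type epidemics. arXiv:2612.49035.
\bibitem{Rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.}, 68, 1962.
\bibitem{source} P.~Sauerteig, W.~Esterhuizen, M.~Wilson, T.~K.~S. Ritschel, K.~Worthmann, and S.~Streif. Model predictive control tailored to epidemic models. arXiv:2111.06688.
\bibitem{Stein} E.~M. Stein. On the maximal ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA}, 47, 1961.
\bibitem{Talaei} M.~Talaei, A.~Olshevsky, L.~F. White, and I.~Ch. Paschalidis. Network epidemic control via model predictive control: extended version. arXiv:2604.13357.
\end{thebibliography}
\end{document}
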